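# Local Fitting with Bases that Dominate the Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local least squares fit can use basis functions other than polynomials without changing its asymptotic variance. We ask whether one fixed basis can have smaller bias than the polynomial basis for all regression functions at once. We compare smooth bases with nonvanishing Wronskian which contain the constant and have as many elements as the polynomials of odd degree $p$ in $d$ variables. The kernel is spherically symmetric with compact support. The criterion is the leading term of the unweighted integrated squared bias, and the regression functions are smooth and constant outside a compact set. We prove that, for every odd $p$, the polynomial basis is dominated on $\mathbb R^d$ if and only if $d\ge4$. On a bounded domain it is dominated unless $(d,p)=(2,1)$. The dominating bases are explicit. For example, $1$ and $x_i(1+|x|^2)$, $i=1,\dots,d$, dominate the local linear fit for $d\ge4$.

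## 1 Introduction

Local polynomial fitting is supported by strong optimality results. Fan (1993) and Fan, Gasser, Gijbels, Brockmann & Engel (1997) established its minimax efficiency, and the multivariate asymptotics are due to Ruppert & Wand (1994). General accounts are found in Fan & Gijbels (1996).

Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ with $X_i\in\mathbb R^d$ from the model
$$Y=m(X)+\sigma(X)\varepsilon,$$
where $\varepsilon$ is independent of $X$, with mean 0 and variance 1. Let $V$ be the span of some basis functions, $K$ a kernel and $K_h=h^{-d}K(\cdot/h)$. The local basis estimator is $\hat m_V(x)=\hat v(x)$, where $\hat v$ minimizes
$$\sum_{i=1}^n\{Y_i-v(X_i)\}^2K_h(X_i-x),\qquad v\in V. \tag{1}$$
The space $V=\mathcal P_p$ of polynomials of degree at most $p$ gives local polynomial fitting.

Einbeck (2001, 2004) asked why one should prefer this space, and studied the power basis $1,\Phi,\dots,\Phi^p$ for $d=1$. He showed that the asymptotic variance does not depend on $\Phi$, whereas for $p=1$ the bias is proportional to
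$$m''-\frac{\Phi''}{\Phi'}\,m'. \tag{2}$$
This led him to choose $\Phi$ close to $m$, using a pilot estimate or a guess. Einbeck (2003) extended the variance result to multivariate bases and obtained the bias for bases without interactions. The locally parametric methods of Hjort & Jones (1996) and Gozalo & Linton (2000) similarly gain when the truth is close to the chosen family.

In these approaches the gain depends on a good choice for the particular $m$. We ask whether there is a basis which wins *whatever $m$ is*. Some restriction is unavoidable, since nothing beats $\mathcal P_p$ when $m$ is a polynomial of degree $p$. We take $m$ to be a smooth signal of arbitrary shape on a constant background. With the integrated squared bias as criterion, the answer for odd $p$ is the following.

| Is $\mathcal P_p$ dominated? | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| on a bounded domain | yes | iff $p\ge3$ | yes | yes |
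| on $\mathbb R^d$ | no | no | no | yes |

The last row resembles the phenomenon of Stein (1956), but the critical dimension is four, and it is the same for all odd degrees. To our knowledge the question has not been treated before. Zhao (1999) also improves kernel smoothers uniformly, but does so by modifying the smoother matrix. We keep the estimator (1), the kernel, the bandwidth and the number of parameters, and change only the basis.

Section 2 derives bias and variance for a general basis. Section 3 constructs dominating bases. Section 4 states the full classification, whose most difficult part is the case $d=3$. Section 5 illustrates the size of the gain, and Section 6 lists open questions. The proofs are given in the appendix.

## 2 Regular bases

Throughout, $p=2k-1$ is odd, $N=\binom{p+d}{d}$, and $\Omega\subset\mathbb R^d$ is open and nonempty. The *$p$-jet* of a function at $x$ is the vector of its derivatives of order at most $p$ at $x$.

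**Definition 1.** *Functions $\Phi_1,\dots,\Phi_N\in C^\infty(\Omega)$ are called regular of degree $p$ if their $p$-jets are linearly independent at every point of $\Omega$. They form a regular basis if, in addition, their span $V$ contains the constants.*

We identify a basis with its span. For $d=1$ the power basis is regular if $\Phi'$ has no zeros.

Let $T_xm$ be the unique element of $V$ with the same $p$-jet at $x$ as $m$. It takes the place of the Taylor polynomial. With $\Delta$ the Laplacian, we define the *bias operator*
$$L_Vm(x)=\{\Delta^k(m-T_xm)\}(x).$$
It annihilates $V$ and has the form
$$L_V=\Delta^k+\sum_{|\alpha|\le p}a_\alpha(x)\,\partial^\alpha \tag{3}$$
with smooth coefficients. These two properties determine $L_V$, because by regularity an operator of order at most $p$ which annihilates $V$ is zero. In particular $L_{\mathcal P_p}=\Delta^k$. For a regular basis of degree one, $L_V=\Delta-b\cdot\nabla$ with a smooth vector field $b$, which generalizes (2).

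Let $K^*$ be the equivalent kernel of the local polynomial fit. Thus $K^*(u)=K(u)\,e_1^T\mathbf S^{-1}(u^\alpha)_{|\alpha|\le p}$, where $\mathbf S=(\int u^{\alpha+\beta}K)_{|\alpha|,|\beta|\le p}$ and the index $\alpha=0$ comes first. Put
$$c_K=\frac1{(p+1)!}\int u_1^{p+1}K^*(u)\,du,\qquad \nu_K=\int K^*(u)^2\,du,$$
and write $\mathbb X=(X_1,\dots,X_n)$.

**Theorem 1 (Bias and variance).** *Let $K$ be a Lipschitz continuous, spherically symmetric density with compact support. Let the design density $f$ be positive and continuous on $\Omega$, let $\sigma^2$ be continuous, and let $m\in C^{p+1}(\Omega)$. Let $V$ be a regular basis of degree $p$. If $h\to0$ and $nh^d/\log n\to\infty$, then uniformly on compact subsets of $\Omega$,*
$$\mathrm{bias}(\hat m_V(x)|\mathbb X)=h^{p+1}\{c_KL_Vm(x)+o_P(1)\},$$
$$\mathrm{Var}(\hat m_V(x)|\mathbb X)=\frac1{nh^d}\Big\{\frac{\nu_K\sigma^2(x)}{f(x)}+o_P(1)\Big\}.$$
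*Moreover $c_K\neq0$.*

Suppose that $m$ is constant outside a compact set $G\subset\Omega$. The conditional mean integrated squared error (MISE) over $G$ then has the leading terms
$$c_K^2h^{2p+2}B_V(m)+\frac{\nu_K}{nh^d}\int_G\frac{\sigma^2}{f},\qquad B_V(m)=\int_\Omega(L_Vm)^2\,dx. \tag{4}$$
The basis enters only through $B_V$, which involves neither $f$, $\sigma$ nor $K$. Since $L_V1=0$, we may subtract the background and assume $m\in C_c^\infty(\Omega)$.

**Definition 2.** *Let $V,V'$ be regular bases of the same degree on $\Omega$. Then $V$ dominates $V'$ if $B_V(m)\le B_{V'}(m)$ for all $m\in C_c^\infty(\Omega)$, with strict inequality for some $m$. A basis which is not dominated is called admissible.*

## 3 Bases which dominate the polynomials

The space $\mathcal P_p$ is the direct sum of
$$\mathcal Q=\{q\in\mathcal P_p:\Delta^{k-1}q\text{ is constant}\}$$
and the span of the $d$ functions $x_i|x|^{p-1}$. We modify only these $d$ functions. For $\kappa>0$ let
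$$V_\kappa=\mathcal Q+\mathrm{span}\{x_i|x|^{p-1}(1+\kappa|x|^2):\ i=1,\dots,d\}.$$
For $p=1$ this is the basis $1,\ x_i(1+\kappa|x|^2)$.

**Theorem 2.** *The space $V_\kappa$ is a regular basis of degree $p$ on $\mathbb R^d$. Put $\tau=3\kappa k(2k+d)/(d+2)$ and $c=2(d+2)/3$. For $m\in C_c^\infty(\mathbb R^d)$ and $u=\Delta^{k-1}m$,*
$$B_{\mathcal P_p}(m)-B_{V_\kappa}(m)=c\tau\int\frac{(d-2)|\nabla u|^2+(d-4)\tau\{|x|^2|\nabla u|^2-\frac23(x\cdot\nabla u)^2\}}{(1+\tau|x|^2)^2}\,dx. \tag{5}$$
*If $d\ge4$, this is positive for every $\kappa>0$ and every $m\ne0$. If $p=1$ and $d\in\{4,5\}$, then $V_\kappa$ is itself admissible on $\mathbb R^d$.*

Let $d\ge4$, let $m$ be smooth, nonconstant and constant outside $G$, and let $h$ be any positive multiple of $n^{-1/(2p+2+d)}$. Under the assumptions of Theorem 1, the ratio of the conditional MISE of $\hat m_{V_\kappa}$ to that of the local polynomial fit then converges in probability to a number below one. This includes the bandwidth which is asymptotically optimal for the polynomial fit. The origin and the value of $\kappa$ affect the size of the gain, but not its sign.

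Identity (5) is a smooth relative of an identity of Gesztesy & Littlejohn (2017, proof of Theorem 2.1). They expand $\|(\Delta-\alpha|x|^{-2}x\cdot\nabla)u\|^2$ in order to prove Hardy–Rellich inequalities, and the factor $d-4$ already appears there. What is needed in addition is an operator which comes from a basis that is regular everywhere, in every odd degree.

On an interval, a power basis is sufficient.

**Theorem 3.** *Let $V$ be the power basis $1,\cos x,\dots,\cos^px$ on $(0,\pi)$. For $m=\sum_{j\ge0}m_j\cos jx\in C_c^\infty(0,\pi)$,*
$$B_V(m)=\frac\pi2\sum_{j>p}m_j^2\,j^{2p+2}\prod_{i=1}^p\Big(1-\frac{i^2}{j^2}\Big),\qquad B_{\mathcal P_p}(m)=\frac\pi2\sum_{j\ge1}m_j^2\,j^{2p+2}.$$
*Hence $B_V(m)<B_{\mathcal P_p}(m)$ for every $m\neq0$.*

The proof uses the classical factorization method of Infeld & Hull (1951) and Crum (1955).

**Remark: The univariate case with $p=1$**

Formulas (8) and (9) of the appendix show that $1,\Phi$ dominates $1,x$ on an interval exactly when $|\Phi'|$ is concave and not affine. Thus $\sin x$ and $\cos x$ both dominate on $(0,1)$, and the parity of $\Phi$ plays no role. This does not conflict with Table 1 of Einbeck (2001), where only the sine wins for $p=1$. That table concerns one finite sample from a curve which is not constant near the endpoints.

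## 4 The critical dimension

**Theorem 4 (Admissibility of the polynomial basis).** *Let $p$ be odd.*

*(a) On $\mathbb R^d$, the basis $\mathcal P_p$ is admissible if and only if $d\le3$.*

*(b) On a bounded open set, $\mathcal P_p$ is admissible if and only if $(d,p)=(2,1)$.*

*In the admissible cases, every regular basis $V$ with $L_V\ne\Delta^k$ satisfies $B_V(m)>B_{\mathcal P_p}(m)$ for some $m\in C_c^\infty(\Omega)$.*

No symmetry or growth condition is imposed on the competing bases.

On $\mathbb R^d$ with $d\le2$, polynomials of degree $p$ can be truncated at arbitrarily small cost in $B_{\mathcal P_p}$, and admissibility follows quickly. For $d=3$ this argument fails for the terms of degree exactly $p$. We replace it by the construction of finitely many functions $g_i$ on $\mathbb R^3\setminus\{0\}$ with
$$\sum_i\partial^\alpha g_i(x)\,\Delta^kg_i(x)=0\qquad\text{for all }|\alpha|\le p,\ x\neq0. \tag{6}$$
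Consider the random function $m=\sum_i\xi_ig_i$ with independent standard normal $\xi_i$. By (6), the bias term $\Delta^km(x)$ is uncorrelated with the $p$-jet of $m$ at $x$. No choice of the coefficients in (3) can therefore reduce its mean square, so the polynomial basis is a Bayes rule for this prior. The integrated Bayes risk diverges only logarithmically. This permits a truncation argument in the manner of Blyth (1951) and Brown (1971).

## 5 Example

Let $p=1$, $d\ge4$ and $\kappa=1/3$, so that $\tau=1$. Consider the bump
$$m(x)=(1+|x|^2)^{-(d-2)/2}.$$
Its support is not compact, but the values below are the limits of those for its smooth truncations, by dominated convergence.

Put $y=|x|^2/(1+|x|^2)$. The operator $L_{V_\kappa}$ is computed in Appendix B, and gives
$$\Delta m=-(d-2)(1+|x|^2)^{-d/2}\,(d-dy),$$
$$L_{V_\kappa}m=-(d-2)(1+|x|^2)^{-d/2}\,\{d-(d+c)y\}.$$
Under the density proportional to $(1+|x|^2)^{-d}$, the variable $y$ is Beta$(d/2,d/2)$ distributed, so $Ey=1/2$ and $Ey^2=(d+2)/\{4(d+1)\}$. It follows that
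$$\frac{B_{V_\kappa}(m)}{B_{\mathcal P_1}(m)}=\frac{d^2+16d+16}{9d^2}.$$
When (4) is minimized over $h$ for each basis, the ratio of the minima is this number raised to the power $d/(d+4)$.

| $d$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| integrated squared bias | 0.67 | 0.54 | 0.46 | 0.36 | 0.31 |
| minimal MISE | 0.82 | 0.71 | 0.62 | 0.51 | 0.43 |

Table 1: Asymptotic errors of the basis $1,\ x_i(1+|x|^2/3)$ relative to local linear fitting.

Here the centre and scale of the basis suit the bump. For a bump far from the origin the gain is small, but by Theorem 2 it remains positive.

## 6 Outlook

Our comparison is asymptotic, for fixed $m$, and uses the unweighted integrated error. It does not assert an improvement at each point or at each sample size.

Several questions remain. For even $p$ the leading bias involves the design density, so the answer may depend on it. For $p\ge3$ and kernels without spherical symmetry, $\Delta^k$ is replaced by another operator, and our construction for $d=3$ does not apply directly. Finally, for $p\ge3$ the space $V_\kappa$ is not constructed from the powers of a single transformation $\Phi:\mathbb R^d\to\mathbb R^d$. Within that smaller class, Theorem 4 shows only that the critical dimension is at least four.

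## Appendix

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $C$ for constants which may change from line to line.

### A Proof of Theorem 1

Fix a compact $G\subset\Omega$. All remainders below are uniform in $x\in G$. Put $U_i=(X_i-x)/h$. For $F(u)=u^\gamma K(u)$ or $F(u)=u^\gamma K^2(u)$,
$$\frac1{nh^d}\sum_iF(U_i)=f(x)\int F+o_P(1). \tag{7}$$
This follows from Bernstein's inequality on a grid of mesh $h^{d+2}$, since the left side is Lipschitz in $x$ with constant $O(h^{-d-1})$.

For $|\alpha|\le p$ let $\psi_{\alpha,x}\in V$ have the same $p$-jet at $x$ as $z\mapsto(z-x)^\alpha$. These functions span $V$, and only $\psi_{0,x}$ is nonzero at $x$. By Taylor's theorem, on the support of $K$,
$$h^{-|\alpha|}\psi_{\alpha,x}(x+hu)=u^\alpha+O(h).$$
By (7), the Gram matrix of (1) in this rescaled basis is $n\{f(x)\mathbf S+o_P(1)\}$. With probability tending to one it is invertible on all of $G$, and $\hat m_V(x)=\sum_i\ell_iY_i$ with
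$$\ell_i=\frac{K^*(U_i)+K(U_i)\,o_P(1)}{nh^df(x)},$$
uniformly in $i$. Applying (7) to $\sum_i\ell_i^2\sigma^2(X_i)$ gives the variance.

The fit reproduces $V$, so the bias is $\sum_i\ell_i\,r(X_i)$ with $r=m-T_xm$. The $p$-jet of $r$ at $x$ vanishes. Hence
$$r(x+hu)=\frac{h^{p+1}}{(p+1)!}\,(u\cdot\nabla)^{p+1}r(x)+o(h^{p+1}).$$
Since $K$ and $\mathcal P_p$ are invariant under orthogonal maps, $K^*(u)=K(u)q(|u|^2)$ for a polynomial $q$ of degree at most $k-1$. Therefore
$$\int(u\cdot\xi)^{p+1}K^*(u)\,du=(p+1)!\,c_K|\xi|^{2k}.$$
Together with (7), this gives the bias $h^{p+1}\{c_K\Delta^kr(x)+o_P(1)\}$.

Finally, $\int|u|^{2j}K^*=0$ for $1\le j<k$. If $c_K=0$, the same holds for $j=k$. Then $\int|u|^2q(|u|^2)^2K(u)\,du=0$, so $q=0$, which contradicts $\int K^*=1$. ∎

### B Proof of Theorem 2

**I. An identity for degree one**

Let $b$ be a smooth vector field with Jacobian $\mathbf J_b$, and let $u\in C_c^\infty(\Omega)$. Integration by parts gives
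$$-2\int\Delta u\,(b\cdot\nabla u)=2\int\nabla u^T\mathbf J_b\nabla u+\int b\cdot\nabla|\nabla u|^2,$$
and hence
$$\|\Delta u-b\cdot\nabla u\|^2-\|\Delta u\|^2=\int\nabla u^T\mathbf M_b\nabla u,\qquad \mathbf M_b=\mathbf J_b+\mathbf J_b^T-(\operatorname{div}b)\mathbf I+bb^T. \tag{8}$$
For a continuous symmetric matrix field $\mathbf M$,
$$\int\nabla u^T\mathbf M\nabla u\le0\ \text{ for all }u\in C_c^\infty(\Omega)\quad\Longleftrightarrow\quad\mathbf M(x)\le0\ \text{ for all }x\in\Omega. \tag{9}$$
Indeed, for $u=\lambda^{-1}\chi(x)\cos(\lambda\xi\cdot x)$ with $\chi\in C_c^\infty(\Omega)$, the integral tends to $\frac12\int\chi^2\,\xi^T\mathbf M\xi$ as $\lambda\to\infty$. The converse is clear.

**II. From degree one to degree $p$**

**Lemma.** *Let $w_0,\dots,w_d\in C^\infty(\Omega)$. Suppose that the functions $\Delta^{k-1}w_i$ are regular of degree one, with span $U$. Put $\mathcal N=\{q\in\mathcal P_p:\Delta^{k-1}q=0\}$. Then $V=\mathcal N+\mathrm{span}\{w_i\}$ is regular of degree $p$, and $L_V=L_U\Delta^{k-1}$.*

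*Proof.* The operator $\Delta^{k-1}$ maps $\mathcal P_p$ onto $\mathcal P_1$, so $\dim\mathcal N=N-d-1$. Suppose that $v=q+\sum_i\gamma_iw_i$, with $q\in\mathcal N$, has zero $p$-jet at $x$. Then $\Delta^{k-1}v=\sum_i\gamma_i\Delta^{k-1}w_i$ has zero 1-jet at $x$, so all $\gamma_i$ vanish. Then $q$ has zero $p$-jet, so $q=0$. This proves regularity. The operator $L_U\Delta^{k-1}$ has the form (3) and annihilates $V$, so it equals $L_V$. ∎

**III. The gain**

Take $w_0=|x|^{p-1}$ and $w_i=x_i|x|^{p-1}(1+\kappa|x|^2)$, so that $V=V_\kappa$ in the Lemma. Since
$$\Delta(x_i|x|^{2j})=2j(2j+d)\,x_i|x|^{2j-2},$$
the space $U$ is spanned by $1$ and $\phi_i=x_i(1+\tau|x|^2/3)$. The Jacobian of $(\phi_1,\dots,\phi_d)$ is $(1+\tau|x|^2/3)\mathbf I+\frac23\tau xx^T$. It is positive definite, so $U$ is regular.

Write $t=\tau|x|^2$. From $\Delta\phi_i=c\tau x_i$ and $x\cdot\nabla\phi_i=(1+t)x_i$ we obtain
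$$L_U=\Delta-b\cdot\nabla,\qquad b=\frac{c\tau x}{1+t}.$$
Here $\mathbf J_b=c\tau(1+t)^{-2}\{(1+t)\mathbf I-2\tau xx^T\}$, and therefore
$$\mathbf M_b=-\frac{c\tau}{(1+t)^2}\Big[\{d-2+(d-4)t\}\mathbf I-(c-4)\tau xx^T\Big].$$
Since $c-4=\frac23(d-4)$, formula (8) with $u=\Delta^{k-1}m$ gives (5).

For $d\ge4$ the matrix $\mathbf M_b$ is negative definite. So (5) vanishes only if $\nabla u=0$. As $m$ has compact support, taking Fourier transforms then gives $m=0$.

**IV. Admissibility for $p=1$ and $d=4,5$**

Suppose that a basis with bias operator $\Delta-(b+e)\cdot\nabla$ is at least as good as $V_\kappa$ for all $m$. By (8) and (9), $\mathbf M_{b+e}\le\mathbf M_b$. Taking traces gives
$$|e|^2\le(d-2)\operatorname{div}e-2b\cdot e.$$
With $\rho=(1+t)^{-c/(d-2)}$ this reads $\rho|e|^2\le(d-2)\operatorname{div}(\rho e)$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on the unit ball, and put $\chi_R=\chi(\cdot/R)$. Multiply the inequality by $\chi_R^2$, integrate by parts and apply the Cauchy–Schwarz inequality. This yields
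$$\int\chi_R^2\rho|e|^2\le4(d-2)^2\int\rho|\nabla\chi_R|^2=O\big(R^{d-2-2c/(d-2)}\big).$$
The exponent is $-2$ for $d=4$ and $-1/9$ for $d=5$. Letting $R\to\infty$ gives $e=0$. ∎

### C Proof of Theorem 3

Let $D=d/dx$ and $L_i=\sin^ix\,\{(\sin x)^{-1}D\}^i$. The operator $L_{p+1}$ has the form (3) and annihilates the polynomials of degree $p$ in $\cos x$. So $L_V=L_{p+1}$.

We have $L_{i+1}=A_iL_i$ with $A_i=D-i\cot x$. Put $\mathcal H_i=-D^2+i(i-1)/\sin^2x$. With $*$ denoting formal adjoints, direct calculation gives
$$A_i^*A_i=\mathcal H_i-i^2,\qquad A_iA_i^*=\mathcal H_{i+1}-i^2.$$
Hence $\mathcal H_{i+1}A_i=A_i\mathcal H_i$, and so $\mathcal H_iL_i=L_i\mathcal H_0$. It follows that
$$L_{i+1}^*L_{i+1}=L_i^*(\mathcal H_i-i^2)L_i=L_i^*L_i(-D^2-i^2).$$
By induction, $L_V^*L_V=\prod_{i=0}^p(-D^2-i^2)$. Since $m$ has compact support, $B_V(m)=\langle m,L_V^*L_Vm\rangle$, and its cosine series may be differentiated termwise. Parseval's identity gives both formulas. If $m\ne0$, then $m_j\neq0$ for some $j\ge1$, so the inequality is strict. ∎

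### D Proof of Theorem 4

**I. The inadmissible cases**

For $d\ge4$, Theorem 2 applies to $\mathbb R^d$ and to every open subset. Now let $\Omega$ be bounded.

For $d=3$, the numerator in (5) is at least $(1-\tau|x|^2)|\nabla u|^2$. So $V_\kappa$ dominates when $\kappa$ is small.

For $d=1$, use Theorem 3 after an affine change of variable.

For $d=2$ and $k\ge2$, choose $\omega>0$ such that $|\omega x_1|,|\omega x_2|<\pi/2$ on $\Omega$. Apply the Lemma to $\cos\omega x_1$, $\sin\omega x_1$ and $\sin\omega x_2$. These are eigenfunctions of $\Delta$ with eigenvalue $-\omega^2$, and their Wronskian is $\omega^2\cos\omega x_2\neq0$. The resulting space $V$ contains the constants because $k\ge2$, and $L_V=(\Delta+\omega^2)\Delta^{k-1}$. For $u=\Delta^{k-1}m$, Wirtinger's inequality in $x_1$ gives $\|\nabla u\|\ge\omega\|u\|$. Hence, for $m\ne0$,
$$B_{\mathcal P_p}(m)-B_V(m)=2\omega^2\|\nabla u\|^2-\omega^4\|u\|^2>0.$$

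**II. The case $(d,p)=(2,1)$**

Suppose that $B_V\le B_{\mathcal P_1}$ and $L_V=\Delta-b\cdot\nabla$. By (8) and (9), $\mathbf M_b\le0$. For $d=2$ the trace of $\mathbf M_b$ is $|b|^2$. Hence $b=0$.

**III. The whole space: terms of low order**

Let $\Omega=\mathbb R^d$ with $d\le3$. Write $L_V=\Delta^k+A$ with $A=\sum_{|\alpha|\le p}a_\alpha\partial^\alpha$, and assume
$$\|\Delta^km+Am\|\le\|\Delta^km\|\qquad\text{for all }m\in C_c^\infty(\mathbb R^d). \tag{10}$$
We must show that $A=0$.

Let $\eta$ be smooth, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$. For $T\ge1$ and $|\alpha|\le p$, take $m=x^\alpha\eta(T^{-1}\log|x|)$. Then $\Delta^km$ is supported in $e^T\le|x|\le e^{2T}$, where it is bounded by $CT^{-1}|x|^{|\alpha|-p-1}$. If $|\alpha|\le p+1-d/2$, then (10) gives
$$\int_{|x|<e^T}(Ax^\alpha)^2\le C/T,$$
so that $Ax^\alpha=0$. By induction on $|\alpha|$, we get $a_\alpha=0$ for all $|\alpha|\le\min(p,\,p+1-d/2)$. This settles $d\le2$.

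From now on $d=3$, and only the coefficients $a=(a_\alpha)_{|\alpha|=p}$ remain. Apply (10) to $x^\alpha\chi(x/R)$, with $|\alpha|=p$ and $\chi$ as in B.IV. By scaling,
$$\int_{|x|<R}|a|^2\le CR\qquad\text{for all }R>0. \tag{11}$$

**IV. Dimension three: construction of the functions in (6)**

Put $s=2k-\frac32=p-\frac12$ and $r=|x|$. For $0\le j\le k$, let $(H_{j,\nu})_\nu$ be a real orthogonal basis of the spherical harmonics of degree $2j$. Normalize it so that the addition theorem reads
$$\sum_\nu H_{j,\nu}(\theta)H_{j,\nu}(\theta')=P_{2j}(\theta\cdot\theta'),$$
where $P_l$ is the Legendre polynomial with $P_l(1)=1$.

We have $\Delta(r^\gamma H_{j,\nu})=(\gamma-2j)(\gamma+2j+1)r^{\gamma-2}H_{j,\nu}$. Applying this $k$ times,
$$\Delta^k(r^sH_{j,\nu})=Q_j\,r^{-3/2}H_{j,\nu},\qquad Q_j=\prod_{i=1}^k\big(2i-2j-\tfrac32\big)\big(2i+2j-\tfrac12\big).$$
No factor is zero, and exactly $j$ factors are negative. So $Q_j$ has sign $(-1)^j$.

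Next expand
$$(1-z^2)^k=\sum_{j=0}^k\beta_jP_{2j}(z).$$
We claim that $\beta_j$ also has sign $(-1)^j$. The operator $-\frac d{dz}(1-z^2)\frac d{dz}$ has the eigenvalue $\lambda_j=2j(2j+1)$ on $P_{2j}$, and it lowers the order of a zero at $z=1$ by at most one. Apply its powers to the expansion and evaluate at $z=1$. This shows that $\sum_j\beta_jq(\lambda_j)=0$ for every polynomial $q$ of degree less than $k$.

Take $q(\lambda)=\prod_{i\ne j,j+1}(\lambda-\lambda_i)$. The values $q(\lambda_j)$ and $q(\lambda_{j+1})$ are nonzero and have the same sign. Thus $\beta_{j+1}$ is a negative multiple of $\beta_j$. Since $\beta_0=\frac12\int_{-1}^1(1-z^2)^kdz>0$, the claim follows.

We may therefore define the real functions $(\beta_j/Q_j)^{1/2}r^sH_{j,\nu}$, and we list them as $\mathbf g=(g_i)$. For $x,y\ne0$ the addition theorem gives
$$\sum_ig_i(y)\,\Delta^kg_i(x)=|y|^s|x|^{-3/2}\Big(1-\frac{(x\cdot y)^2}{|x|^2|y|^2}\Big)^k.$$
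The bracket equals $|x\times(y-x)|^2/(|x|^2|y|^2)$. So the right side, as a function of $y$, vanishes to order $2k=p+1$ at $y=x$. Differentiating in $y$ proves (6). In particular,
$$A\mathbf g\cdot\Delta^k\mathbf g=0\qquad\text{on }\mathbb R^3\setminus\{0\}. \tag{12}$$

**V. Dimension three: the functions $g_i$ detect $A$**

We show that there is a $\delta>0$ with
$$|A\mathbf g(x)|^2\ge\delta\,|a(x)|^2/r\qquad(x\neq0). \tag{13}$$
The derivatives of order $p$ of $\mathbf g$ are homogeneous of degree $-\frac12$. By compactness, it suffices to prove the following. If $|x_0|=1$ and a homogeneous polynomial $q$ of degree $p$ satisfies $q(\partial)\mathbf g(x_0)=0$, then $q=0$.

The $g_i$ span the functions $r^{-3/2}P$, where $P$ is a homogeneous polynomial of degree $2k$. Let $\xi\cdot x_0>0$. The function $F=r^{3/2}(\xi\cdot x)^s$ is smooth near $x_0$ and homogeneous of degree $2k$. Consider its restriction to the plane $x\cdot x_0=1$. The Taylor polynomial of order $p$ of this restriction at $x_0$ extends to a homogeneous polynomial $P$ of degree $2k$. We have
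$$(F-P)(x)=(x\cdot x_0)^{2k}\,(F-P)\Big(\frac{x}{x\cdot x_0}\Big),$$
so $F-P$ has zero $p$-jet at $x_0$. Hence $(\xi\cdot x)^s$ and $r^{-3/2}P$ have the same $p$-jet at $x_0$, and
$$0=q(\partial)(\xi\cdot x)^s\big|_{x=x_0}=s(s-1)\cdots(s-p+1)\,(\xi\cdot x_0)^{-1/2}q(\xi).$$
Since $s$ is not an integer, $q$ vanishes on a half-space. Thus $q=0$, and (13) is proved.

**VI. Dimension three: truncation**

Let $\zeta\in C_c^\infty(-2,2)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For $T\ge1$ put
$$\zeta_T=\zeta(T^{-1}\log r),\qquad\mathbf m=\zeta_T\mathbf g,\qquad\Sigma_T=\{e^{-2T}\le r\le e^{2T}\}.$$
The components of $\mathbf m$ belong to $C_c^\infty(\mathbb R^3)$ and are supported in $\Sigma_T$. For $\gamma\ne0$ we have $|\partial^\gamma\zeta_T|\le CT^{-1}r^{-|\gamma|}$. Leibniz' rule gives
$$\Delta^k\mathbf m=\zeta_T\Delta^k\mathbf g+\mathbf r_1,\qquad|\mathbf r_1|\le CT^{-1}r^{-3/2},$$
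$$A\mathbf m=\zeta_TA\mathbf g+\mathbf r_2,\qquad|\mathbf r_2|\le CT^{-1}|a|\,r^{-1/2},$$
with $\mathbf r_1,\mathbf r_2$ supported in $\Sigma_T$.

Now $\int_{\Sigma_T}r^{-3}\le CT$. Summing (11) over dyadic shells also gives $\int_{\Sigma_T}|a|^2/r\le CT$. Therefore
$$\|\mathbf r_1\|+\|\mathbf r_2\|\le CT^{-1/2}.$$
Put $I_T=\|\zeta_TA\mathbf g\|$ and $J_T=\|A\mathbf m\|$, so that $I_T\le J_T+CT^{-1/2}$. By the Cauchy–Schwarz inequality and (13),
$$|\langle\mathbf r_2,\zeta_T\Delta^k\mathbf g\rangle|\le\frac CT\int_{\Sigma_T}\zeta_T\,|a|\,r^{-1/2}\cdot r^{-3/2}\le CT^{-1/2}I_T.$$
Sum the square of (10) over the components of $\mathbf m$ and use (12). This gives
$$\begin{aligned}J_T^2&\le-2\langle A\mathbf m,\Delta^k\mathbf m\rangle\\&=-2\langle A\mathbf m,\mathbf r_1\rangle-2\langle\mathbf r_2,\zeta_T\Delta^k\mathbf g\rangle\\&\le CT^{-1/2}J_T+CT^{-1}.\end{aligned}$$
Hence $J_T\to0$ and $I_T\to0$ as $T\to\infty$. By (13),
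$$\delta\int_{e^{-T}<r<e^T}|a|^2/r\le I_T^2.$$
It follows that $a=0$, and so $A=0$. ∎

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Crum, M. M. (1955). Associated Sturm–Liouville systems. *Quart. J. Math.* **6**, 121–127.

Einbeck, J. (2001). Local fitting with general basis functions. Sonderforschungsbereich 386, Paper 256, LMU Munich.

Einbeck, J. (2003). Multivariate local fitting with general basis functions. *Computational Statistics* **18**, 185–203.

Einbeck, J. (2004). Local fitting with a power basis. *REVSTAT* **2**, 101–126.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21**, 196–216.

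Fan, J., Gasser, T., Gijbels, I., Brockmann, M., and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.* **49**, 79–99.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and its Applications.* London: Chapman & Hall.

Gesztesy, F. and Littlejohn, L. (2017). Factorizations and Hardy–Rellich-type inequalities. arXiv:1701.08929.

Gozalo, P. and Linton, O. (2000). Local nonlinear least squares: using parametric information in nonparametric regression. *J. Econometrics* **99**, 63–106.

Hjort, N. L. and Jones, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24**, 1619–1647.

Infeld, L. and Hull, T. E. (1951). The factorization method. *Rev. Mod. Phys.* **23**, 21–68.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346–1370.

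Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

Zhao, L. (1999). Improved estimators in nonparametric regression problems. *J. Amer. Statist. Assoc.* **94**, 164–173.
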